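# Privacy of EV Battery Swapping: What the Station Totals Reveal

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the ADMM algorithm of You *et al.* for battery swapping, the station operator reports to the utility company only the total number of electric vehicles (EVs) assigned to each station. We ask what these totals reveal about individual EVs, and show that the answer is governed by the number $s$ of spare batteries. With $N$ stations, each holding at least $s$ batteries, and no ties in the distances, exactly $(N-1)s$ EVs can ever be split between stations, however large the fleet. The other EVs stay hidden under any sequence of messages. Conversely, up to a margin of one battery per station, a utility company that chooses its messages can recover each EV's distances to all stations it could be sent to, up to an additive constant. The number of rounds is nearly linear in the number of exposed EVs and polynomial in $N$. We also prove a lower bound of $\Omega(AN/\log^2(AN))$ rounds for $A$ EVs with ample batteries, and an exponential lower bound when batteries are limited and ties are allowed.

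## I. Introduction

### A. Motivation

You *et al.* [1] schedule battery swapping jointly with optimal power flow. In their first algorithm, based on the alternating direction method of multipliers (ADMM), the utility company sends an estimate of the station loads. The station operator computes a fractional assignment and returns the total for each station. The positions of the EVs are never sent, and on this ground the exchange is described as privacy-preserving.

The one theorem of [1] concerns a seemingly separate matter: it bounds the number of EVs that a solution splits between stations. But a split EV is indifferent between two stations, so the difference of its distances to them equals a difference of marginal prices. When no battery limit binds, the utility company can compute those prices from the totals. Few EVs are split in one round, but different ones may be split in the next. This raises the following question.

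*How many EVs can ever be split, and can the utility company assemble their individual data from the totals?*

The battery limits make this difficult. A full station conceals its marginal price, and the utility company cannot steer the whole fleet to two stations in order to study them in isolation.

We count the exposed EVs exactly and show that the rest are hidden. We then give a recovery procedure that works under battery limits and for every ADMM penalty. Finally, we show that its dependence on the number of exposed EVs is nearly optimal, and that its assumption on ties cannot be dropped.

### B. Literature

Coordination signals are known to leak. Dvorkin *et al.* [2] infer a nodal load from ADMM iterates when the other parameters of a subproblem are known. Han *et al.* [3] add noise to a distributed charging algorithm to protect its users. In our setting all of the fleet's distances are unknown.

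The closest work is in auction theory. Goldberg, Lock and Marmolejo-Cossío [4] learn a list of positive bids from aggregate demand at chosen prices. In our notation they use $O(AN\log D)$ queries for integer data bounded by $D$, and prove a lower bound of order $A\log D$. Their oracle has neither capacities nor a proximal term. We borrow their scheme of finding one participant and subtracting it from later answers. Their coordinatewise search does not apply here, because raising one price may overload a station. Our lower bound also holds in their model, where it shows that the factor $N$ is necessary up to logarithms.

The order structure of assignment prices goes back to Shapley and Shubik [5], and the use of forests to bound split jobs to Lenstra *et al.* [6]. Caracciolo *et al.* [7] show that the optimal matchings obtained by omitting one of $n+1$ sites generically form a spanning tree. This corresponds to one spare battery. Fink and Olarte [8] describe all matrices that have the same optimal matching values. That is a structural description of what can be identified, and it does not bound the number of queries.

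Sec. II sets up the model, Sec. III states the results, and Sec. IV evaluates them on the two cases of [1]. Sec. V concludes. The proofs are in the appendices.

## II. Problem Formulation

There are $A$ EVs and $N\ge2$ stations. The distance from EV $a$ to station $j$ is an integer $d_{aj}\in\{0,\dots,D\}$, in an arbitrarily fine unit. As in the simulations of [1], every station is within range of every EV.

Station $j$ holds $m_j\ge1$ charged batteries. A stock of at least $A$ never restricts the assignment, and by convention we set such a stock to $A+2$. The number of spare batteries is
$$s:=\sum_j m_j-A\ge1 .$$

Vector inequalities, including strict ones, hold in every coordinate. A scalar added to a vector is added to each coordinate. For a set $F$ of stations, $n(F):=\sum_{j\in F}n_j$, and $\mathbf 1_F$ is its indicator vector.

For totals $n\ge0$ with $\sum_jn_j=A$, the least travel distance is
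$$G(n):=\min\Big\{\sum_{a,j}d_{aj}u_{aj}:\ u\ge0,\ \sum_ju_{aj}=1,\ \sum_au_{aj}=n_j\Big\}.$$
Completing the square in the station operator's update [1, (12b)] shows that it returns
$$n(y):=\arg\min_{n\le m}\ G(n)+\frac\kappa2\|n-y\|^2, \tag{1}$$
where, in the notation of [1],
$$\kappa=\rho r^2/\alpha,\qquad y_j=(w_j+\lambda_j/\rho)/r-(M_j-m_j).$$

We take $\kappa$, $D$ and the offsets $M_j-m_j$ to be known. The offsets are zero in the simulations of [1]. The utility company knows $\lambda$ and chooses $w$, so it chooses $y$. A *round* consists of a *message* $y$ and its *answer* $n(y)$.

For a price vector $p\in\mathbb R^N$, the best stations of EV $a$ are
$$T_a(p):=\arg\max_j\,(p_j-d_{aj}).$$
Thus a higher price attracts EVs. We say that $p$ *supports* $n$ if some assignment with totals $n$ uses only best stations. By linear programming duality, every $n$ has a supporting price, and these assignments are exactly the optimal ones for $n$. If $n(y)<m$, then $\kappa(y-n(y))$ supports $n(y)$.

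The *tie graph* at $p$ joins each EV $a$ to the stations in $T_a(p)$. The fleet is *tie-free* if this graph is a forest for every $p$. This holds whenever no cycle of EVs and stations has alternating distance sum zero. In a tie-free fleet the optimal assignment for each $n$ is unique, because two of them would differ by a circulation on a forest.

Finally, define
$$P(m):=\{p:\ p\text{ supports some }n<m\},\qquad S_a(m):=\bigcup_{p\in P(m)}T_a(p).$$
EV $a$ is *exposed* if $|S_a(m)|\ge2$, and *sheltered at $j$* if $S_a(m)=\{j\}$. Its *record at stocks $m$* is the set $S_a(m)$ together with the differences $d_{ai}-d_{aj}$ for $i,j\in S_a(m)$.

## III. Information in the Station Totals

### A. Exposed EVs

We first determine what unlimited interaction can reach.

**Theorem 1.**

1) *In a tie-free fleet, an EV is split in response to some message if and only if it is exposed. Exactly $(m_j-s)^+$ EVs are sheltered at station $j$. Hence the number of exposed EVs is*
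$$E(m)=A-\sum_j(m_j-s)^+\le\min\{A,(N-1)s\}, \tag{2}$$
*and it equals $(N-1)s$ when every $m_j\ge s$.*

2) *In any fleet, none of the following changes alters the answer to any message:*
   - *adding a constant to all distances of one EV;*
   - *increasing distances $d_{aj}$ with $j\notin S_a(m)$;*
   - *giving an EV sheltered at $j$ the distances of another EV sheltered at $j$.*

The proof is in Appendix A.

**Remark 1.**

1) The count (2) does not depend on the distances, the grid or the penalty. The distances decide only which EVs are exposed.

2) Part 2 holds against any behavior of the utility company. All EVs sheltered at a station could stand at the position of any one of them, and every transcript would be unchanged.

### B. Recovery via ADMM messages

The answers carry no labels, so differences seen in separate rounds still have to be attributed to the same EV. The next result shows that this can be done. Let
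$$L:=\log_2\big(AND(\kappa+1/\kappa)\big).$$

**Theorem 2.** *Suppose the fleet is tie-free, $m\ge2$ and $s\ge2N$. Without prior knowledge of $A$ or $m$, the utility company can determine the multiset of the records of all EVs at stocks $m-1$, deterministically, in*
$$O\big((E(m)+N)\,N^2L\,(N+L)\big)$$
*rounds.*

The procedure, given in Appendix B, has three ingredients.

- A cutting-plane method turns $O(NL)$ rounds into one evaluation of the highest feasible price below a chosen cap.
- The caps are raised until an EV that has not yet been found becomes tied with one more station. Staggered caps ensure that stations arrive one at a time.
- The tie is verified by slightly raising the prices of all stations outside it. Because the tie graph is a forest, this adds at most one EV to any station, which explains the margin of one battery.

**Remark 2.**

1) For fixed $N$ the bound is $O(\min\{A,s\}L^2)$. When batteries are scarce, the fleet size enters only through $L$.

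2) By (2), $E(m)-E(m-1)\le N(N-1)$. Thus all but at most $N(N-1)$ of the exposed EVs yield a record with two or more stations. If every $m_j\ge A$, all distance vectors are recovered up to additive constants.

3) Records at the full stocks are not identifiable in general. For $m=(1,1,1)$, the tie-free fleets $\{(0,0,9),(9,0,0)\}$ and $\{(0,0,9),(0,9,0)\}$ have different records. Both have $G=0$ on all feasible totals.

4) The utility company departs from its prescribed update during the procedure. It can then resume that update, since the convergence guarantee of ADMM holds from any starting point.

### C. Lower bounds

**Theorem 3.** *The following hold for every $\kappa>0$ and every deterministic procedure that determines the records at stocks $m-1$.*

1) *Let every $m_j\ge A$ and put $k:=\lceil\log_2(AN)\rceil+2$. The procedure needs at least $AN/(6k^2)$ rounds on some tie-free fleet with $\log D=O(N\log(AN)+\log(1+\kappa))$.*

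2) *Let $N\ge4$ be even, $A=2N$ and $m_j=4$, so that $s=2N$. If ties are allowed, the procedure needs at least $\binom N{N/2}$ rounds on some fleet with $D=1$.*

The proof is in Appendix C.

**Remark 3.** The proof of part 1 also applies to the demand queries of [4], with $D=O(AN^2)$. At that precision their upper bound is therefore optimal up to logarithmic factors, for any numbers of bids and goods. Their algorithm allows ties, so part 2 shows that battery limits alone can turn a polynomial problem into an exponential one.

## IV. Numerical Examples

We evaluate the theorems on the setup of [1]. No simulation is needed. There are $400$ EVs placed uniformly in a square, and four stations at the corners of a smaller square. Almost surely no alternating cycle sum vanishes, so a sufficiently fine rounding of the distances is tie-free.

**Ample batteries.** In case (i) of [1], every station holds $400$ batteries. Theorem 2 recovers each EV's four distances up to a common constant.

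Euclidean geometry then removes the constant. If stations 1 and 4 are opposite corners, then $d_{a1}^2+d_{a4}^2=d_{a2}^2+d_{a3}^2$. This is a linear equation for the unknown constant. It degenerates only when $d_{a1}+d_{a4}=d_{a2}+d_{a3}$, which happens on two lines. Hence the positions of all $400$ EVs are revealed, up to an error that vanishes with the rounding unit.

**Scarce batteries.** In case (ii), $m=(200,40,100,100)$ and $s=40$. The four stations shelter $160$, $0$, $60$ and $60$ EVs, so exactly $120$ EVs are exposed. Theorem 2 recovers a record with at least two stations for $E(m-1)=108$ of them. Up to rounding, each such record confines an EV to a hyperbola or to an intersection of hyperbolas.

## V. Concluding Remarks

Aggregation alone does not protect the EVs in the ADMM algorithm of [1], but scarcity of batteries does. Each spare battery exposes up to $N-1$ EVs. Up to one battery per station, their records can be extracted in polynomially many rounds.

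We have not determined the optimal power of $N$ in Theorem 2. The theorem also concerns a utility company that chooses its messages. For one that follows the protocol, Theorem 1 limits the leakage, and the actual leakage may be smaller.

## Appendix A: Proof of Theorem 1

Throughout, $\varepsilon:=1/(2N)$. We begin with two lemmas in the spirit of [5].

**Lemma 1.** *Let $p$ support $n$, let $p'$ support $n'$, and let $F:=\arg\max_i(p'_i-p_i)$. Then $n(F)\le\ell\le n'(F)$ for some integer $\ell$.*

*Proof.* Let $\ell$ count the EVs for which $T_a(p)$ meets $F$. Only these contribute to $n(F)$, and each of them has $T_a(p')\subseteq F$. ∎

**Lemma 2.** *Let $b\ge1$ be an integer vector with $\sum_ib_i>A$. For every $q$, the set $\{p\in P(b):p\le q\}$ has a greatest element $\pi_b(q)$. The map $\pi_b$ is monotone and commutes with adding constants. Every component of the tie graph at $\pi_b(q)$ contains a station $i$ with $\pi_b(q)_i=q_i$.*

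*Proof.* Minimize $G(n)-q\cdot n$ subject to $n\le b-\varepsilon$. Duality gives a price $p\le q$ that supports the minimizer $n$, with $n_i=b_i-\varepsilon$ whenever $p_i<q_i$. In particular $p\in P(b)$.

Let $p'\le q$ support some $n'<b$, and suppose $\max_i(p'_i-p_i)>0$. On the maximizing set $F$ we have $p_i<q_i$, so $n(F)>b(F)-1$. Lemma 1 gives $n'(F)\ge b(F)$, a contradiction. Hence $p$ is the greatest element.

Monotonicity is immediate, and $P(b)$ is invariant under adding constants. If a component had $p_i<q_i$ at all its stations, raising their prices by a common small amount would leave every $T_a$ unchanged. This contradicts maximality. ∎

*Proof of Theorem 1.* **Splitting.** Put $p:=\pi_m(d_a)$, where $d_a:=(d_{aj})_j$. Any $p'\in P(m)$, shifted so that $\max_j(p'_j-d_{aj})=0$, satisfies $p'\le p\le d_a$. Hence $T_a(p)=S_a(m)$.

Take an assignment to best stations at $p$ with totals below $m$. Perturb it so that $a$ uses all of $S_a(m)$ and the totals $n$ remain below $m$. The message $n+p/\kappa$ produces this assignment, so an exposed EV can be split.

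Conversely, any feasible $n$ is a limit of totals strictly below $m$, since $s\ge1$. Their optimal assignments send $a$ only to $S_a(m)$. By continuity of $G$, a limit point of these assignments is optimal for $n$, and that optimum is unique. So a sheltered EV is never split.

**Counting.** Suppose $m_j\le s$. The other stations can serve the whole fleet, so there are totals $n<m$ with $n_j<1$. A supporting price lies in $P(m)$ and has no EV with $T_a=\{j\}$. Hence no EV is sheltered at $j$.

Suppose $m_j>s$. Let $p$ support the totals
$$n_i=m_i-\varepsilon\quad(i\ne j),\qquad n_j=m_j-s+(N-1)\varepsilon .$$
Then $p\in P(m)$. For any $p'\in P(m)$, Lemma 1 forces $j\in\arg\max_i(p'_i-p_i)$. Therefore $a$ is sheltered at $j$ if and only if $T_a(p)=\{j\}$.

Root the component of $j$ in the tie forest at $j$. Let $a$ be adjacent to $j$ and to another station $i$, and let the subtree rooted at $i$ contain $\ell$ stations. Their total load is congruent to $-\ell\varepsilon$ modulo 1. It is supplied by whole EVs inside the subtree and by $u_{ai}$. Hence $u_{ai}=1-\ell\varepsilon>1/2$.

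It follows that $i$ is the only child of $a$, and that $u_{aj}=\ell\varepsilon$. The subtrees of different such EVs are disjoint, so together these EVs contribute less than $1/2$ to $n_j$. The number of EVs with $T_a(p)=\{j\}$ is therefore $\lfloor n_j\rfloor=m_j-s$. Summing over $j$ gives (2).

**Part 2.** Adding a constant to one EV's distances changes $G$ by a constant. Each of the other two changes, after such a shift, preserves $T_a(p)$ and the distances on $T_a(p)$ for every $p$ in the original set $P(m)$. Thus $G$ is unchanged, up to a constant, on totals $n<m$. By continuity the same holds for $n\le m$, so the minimizer in (1) is unchanged. ∎

## Appendix B: Proof of Theorem 2

Put $m':=m-1$, $h:=1/(4N)$ and $\eta:=h/16$.

The totals in any answer sum to $A$. For $K>A+D/\kappa$, the message $K\mathbf 1_{\{j\}}$ gives $n_j=\min\{m_j,A\}$, because otherwise moving load to $j$ would improve (1). So $N$ rounds determine $A$ and $m$.

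We use two consequences of the distances being integers.

- Prices within a component of a tie graph are congruent modulo 1. By Lemma 2, each coordinate of $\pi_b(q)$ is therefore congruent modulo 1 to a coordinate of $q$.
- Rounding up preserves ties: $T_a(p)\subseteq T_a(\lceil p\rceil)$.

### 1) Computing prices

The next lemma applies cutting planes, as in [10], to the Douglas–Rachford map [9].

**Lemma 3.** *Let $\|q\|_\infty\le4D+4$, $0<\beta\le m-\varepsilon$ and $\sum_i\beta_i>A$. In $O(NL)$ rounds one can find $p$ and $n$ such that $p$ supports $n$ and*
$$\big|\max\{p_i-q_i,\ n_i-\beta_i\}\big|\le\eta\quad\text{for all }i. \tag{3}$$
*If $\beta=b-\varepsilon$ with $b$ integral, then $\|p-\pi_b(q)\|_\infty\le\eta$.*

*Proof.* For a message $y$, write $n=n(y)$ and $p=\kappa(y-n)$, and define
$$g_i(y):=\max\{(p_i-q_i)/\kappa,\ n_i-\beta_i\}.$$
The maps $R_1(y)=2n(y)-y$ and $R_2(v)=2\min\{v+q/\kappa,\beta\}-v$ are reflections of proximal maps, so they are nonexpansive. Since $g=(I-R_2R_1)/2$, every zero $y^*$ of $g$ satisfies
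$$g(y)\cdot(y-y^*)\ge\|g(y)\|^2. \tag{4}$$

To obtain a zero, let $n^*$ minimize $G(n)-q\cdot n$ over $n\le\beta$. Let $p^*\le q$ be a supporting price with $p_i^*=q_i$ whenever $n_i^*<\beta_i$. Then $y^*=n^*+p^*/\kappa$ is a zero of $g$.

Some station $\ell$ has $n^*_\ell<\beta_\ell$, so $p^*_\ell=q_\ell$. A station with positive load has $p^*_i\ge p^*_\ell-D$, and a station with zero load has $p^*_i=q_i$. Thus $\|y^*\|_\infty\le A+(5D+4)/\kappa$.

Put $\eta_0:=\eta\min\{1,1/\kappa\}$. Start from a cube that, by this bound, contains the ball of radius $\eta_0$ about $y^*$. Send the centroid $y$ of the current body, and stop if $\|g(y)\|\le\eta_0$. Otherwise intersect the body with $\{y':g(y)\cdot(y-y')\ge0\}$.

By (4), the ball is retained. A cut through the centroid retains at most a fraction $1-1/e$ of the volume [11]. The process therefore stops within $O(NL)$ rounds. At that point (3) holds and $n<m$, so $p$ supports $n$.

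Now let $\beta=b-\varepsilon$. Then $p\in P(b)$ and $p\le q+\eta$, so $p\le\pi_b(q)+\eta$. Suppose $\max_i(\pi_b(q)_i-p_i)>\eta$. On the maximizing set $F$ we have $p_i<q_i-\eta$, so (3) gives
$$n(F)\ge b(F)-N(\varepsilon+\eta)>b(F)-1 .$$
This contradicts Lemma 1. ∎

In particular, for $q\in(h/2)\mathbb Z^N$, rounding gives $\pi_m(q)$ and $\pi_{m'}(q)$ exactly.

### 2) Starting points

Choose integer totals $0\le n^0\le m-2$, which is possible because $s\ge2N$. Take the optimal assignment for $n^0$, which is integral, and a supporting price. Since the tie graph is a forest, a small perturbation of this price makes every EV strictly prefer its assigned station. Call the perturbed price $p^0$, and let $\mathbb A_j$ be the set of EVs assigned to $j$. The utility company does not need to know $p^0$.

**Lemma 4.** *If $n^0_j\ge1$, then in $O(NL)$ rounds one can find an integer vector $z$ with $z_j=0$ and $\|z\|_\infty\le D$ such that $j\in T_a(z)$ exactly for $a\in\mathbb A_j$. Moreover, $\tilde z:=z-\frac12\mathbf 1_{\{j\}^c}$ lies in $P(m')$.*

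*Proof.* Apply Lemma 3 with $q_j=0$ and $\beta_j=n_j^0$, and with $q_i=D+1$ and $\beta_i=n^0_i+\varepsilon$ for $i\ne j$. Then $n<m'$ and $n_j>n_j^0-1\ge0$. Since $j$ has positive load, $p_i\le p_j+D<q_i-\eta$ for $i\ne j$. By (3), $n_i>n_i^0$ for every $i\ne j$.

Lemma 1 now forces $j\in\arg\max_i(p^0_i-p_i)$. Hence every EV with $j\in T_a(p)$ belongs to $\mathbb A_j$. There are at least $n_j>n^0_j-1$ such EVs, so they make up all of $\mathbb A_j$.

Set $z:=\lceil p-p_j\rceil$. All loads are positive, so $\|z\|_\infty\le D$. Rounding preserves ties, so $z\in P(m')$. It also raises the other prices relative to $j$, so the set of EVs for which $j$ is best is unchanged.

Passing to $\tilde z$ moves the EVs of $\mathbb A_j$ wholly to $j$ and affects no other EV. Since $|\mathbb A_j|<m'_j$, we have $\tilde z\in P(m')$. ∎

Fix such a station $j$. We find the records of $\mathbb A_j$ in successive passes. Let $U\subseteq\mathbb A_j$ be the set of EVs not yet found. Every price tested below is at least $\tilde z$ and has $j$-th coordinate zero. At such a price, only EVs of $\mathbb A_j$ can have $j$ as a best station.

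### 3) Testing a tie

For a price $x$ and a set $S\ni j$, define
$$C(x,S):=\{a\in U:\ j\in T_a(x)\subseteq S\}.$$

**Lemma 5.** *Let $x\in P(m')\cap h\mathbb Z^N$ satisfy $\tilde z\le x\le3D+1$ and $x_j=0$. Suppose every $a\in C(x,S)$ has $T_a(x)=S$. Then $|C(x,S)|$ can be computed in $O(NL)$ rounds.*

*Proof.* Put $x^+:=x+\frac h2\mathbf 1_{S^c}$. We first show that $x^+\in P(m)$ if some EV $a$ has $T_a(x)=S$.

Take an assignment to best stations at $x$ with totals below $m'$. At $x^+$, the only EVs that must move are those whose best set at $x$ meets both $S$ and $S^c$. Move the mass that each has in $S$ to one of its best stations in $S^c$. Two such EVs cannot share a station of $S^c$, since their stations in $S$ either coincide or are joined through $a$, which would close a cycle. So each station gains at most one unit, and the totals stay below $m$.

Now compute $\pi_m(x^+)$. If it differs from $x^+$, then $C(x,S)$ is empty.

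Otherwise $x^+\in P(m)$. The price $x^{++}:=x^++\frac h4\mathbf 1_{\{j\}}$ also lies in $P(m)$, because only EVs of $\mathbb A_j$ go to $j$ and no other total increases. At $x^{++}$, every EV either prefers $j$ to all other stations by at least $h/4$, or prefers another station to $j$ by at least $h/4$. Apply Lemma 3 with $q=x^{++}$ and $b=m$. Since $2\eta<h/4$, it returns
$$n_j=\#\{a:j\in T_a(x^+)\}=\#\{a:j\in T_a(x)\subseteq S\}.$$
For an EV already found, $T_a(x)\subseteq S_a(m')$, so $T_a(x)$ can be computed from its record. Subtracting the found EVs gives $|C(x,S)|$. ∎

### 4) One pass

*Proof of Theorem 2.* Assume $U\ne\emptyset$. A pass maintains a set $S\ni j$, integers $c_i$ for $i\in S$ with $c_j=0$, and a time $t\in h\mathbb Z\cap[0,2D+1]$. Define
$$q_i(t):=\begin{cases}c_i,&i\in S,\\ z_i-\frac12+ih+t,&i\notin S,\end{cases}\qquad x(t):=\pi_{m'}(q(t)).$$
The caps outside $S$ are distinct modulo 1, and $x(t)\in h\mathbb Z^N$. The pass preserves the following invariant.

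> **(I)** $x(t)\ge\tilde z$, and $x_i(t)=c_i$ on $S$. The set $C(x(t),S)$ is nonempty, and each of its members has best set exactly $S$.

**Start.** Take $S=\{j\}$ and $t=0$. Then $\tilde z\le x(0)$ by Lemma 4, and $x_i(0)<z_i$ for $i\ne j$. Every EV of $\mathbb A_j$ has best set $\{j\}$, so (I) holds.

**Raising the caps.** As $t$ increases with $S$ fixed, prices on $S$ stay constant and the others do not decrease. Hence $C(x(t),S)$ can only shrink, and its members keep the best set $S$. By Lemma 5 and bisection, $O(L)$ tests find the last time at which it is nonempty.

**End of the pass.** Suppose that time is $2D+1$. Then the caps outside $S$ exceed $D$. For $a\in C(x(t),S)$ we therefore have
$$x(t)\le d_a-d_{aj}\le q(t).$$
Any $p\in P(m')$, shifted so that $\max_i(p_i-d_{ai}+d_{aj})=0$, lies below $q(t)$ and hence below $x(t)$. So $T_a(p)\subseteq T_a(x(t))=S$.

Thus $S_a(m')=S$, and $d_{ai}-d_{aj}=c_i$ on $S$. Output this record with multiplicity $|C(x(t),S)|$ and end the pass.

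**Adding a station.** Otherwise, let $x^-$ be the price at that last time, and let $x$ be the price one step later. By Lemma 2, $x^-\le x\le x^-+h$.

Take $a\in C(x^-,S)$. Outside $S$ we have $x^-_i\le d_{ai}-d_{aj}-h$, so $S\subseteq T_a(x)$. The inclusion is strict because $C(x,S)$ is empty. Each new best station $i$ satisfies
$$x_i=x_i^-+h=d_{ai}-d_{aj}. \tag{5}$$

We claim that $a$ has only one new best station. Suppose $i$ and $i'$ both satisfy (5). Their prices at $x^-$ are congruent to $-h$ modulo 1. By Lemma 2, each of their tie components contains a station whose cap has this residue. At most one cap does, so $i$ and $i'$ are joined by a path in the tie graph at $x^-$.

This path avoids $a$, whose best stations at $x^-$ have integer prices. At $\lceil x^-\rceil$ the path persists, and by (5) both $i$ and $i'$ are best for $a$. This gives a cycle, which proves the claim.

Now consider any $i\notin S$ with $x_i=x_i^-+h$. Every member of $C(x,S\cup\{i\})$ belongs to $C(x^-,S)$, so its best set at $x$ is exactly $S\cup\{i\}$. Lemma 5 therefore applies. By the claim, the count is positive for some $i$, and at most $N$ tests find one.

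Add this station to $S$, set $c_i:=x_i$, and continue from the time of $x$. Lowering the $i$-th cap to $x_i$ does not change $\pi_{m'}$, so (I) is restored.

**Number of rounds.** A pass has at most $N$ stages. Each uses $O(N+L)$ tests and price evaluations, and each of these takes $O(NL)$ rounds.

Every pass finds at least one EV. All EVs with $S_a(m')=\{j\}$ are found together in the first pass for $j$, since they never leave $C(x(t),\{j\})$. The sets $\mathbb A_j$ partition the fleet, so there are at most $E(m')+N\le E(m)+N$ passes in total. ∎

## Appendix C: Proof of Theorem 3

For part 1 we construct fleets with many unknown distances, arranged so that each message involves only a few of them.

There is a set $\mathcal H$ of at least $AN/2$ pairs $(a,j)$ that contains no complete $k\times k$ block. Indeed, a uniformly random set has this size with probability at least $1/2$. It contains such a block with probability at most $(AN)^k2^{-k^2}<1/2$. Call the pairs in $\mathcal H$ *hidden* and the others *public*.

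Number the EVs and stations from 1, and put $W:=2N+3$. Set $t_{aj}:=Waj$ on hidden pairs and $t_{aj}:=0$ on public pairs. Consider the fleets
$$d_{aj}=Kc_{aj}+e_{aj},$$
where $c_{aj}=0$ on public pairs and $c_{aj}\in\{t_{aj},\dots,t_{aj}+N\}$ on hidden pairs. Here $K$ is the least multiple of 4 that is at least $\max\{12(AN)^N,4\kappa A\}$.

The fixed integers $e_{aj}\in[0,K/4]$ are chosen so that no alternating cycle sum of $e$ vanishes modulo $K$. A uniformly random choice succeeds with positive probability: there are at most $2(AN)^N$ cycles, and each fails with probability at most $4/K$. All these fleets are then tie-free, and $D$ has the stated size.

For a message $y$, put $v:=\kappa y/K$. The supporting price $p=\kappa(y-n(y))$ satisfies
$$v_j-c_{aj}-\tfrac12\le(p_j-d_{aj})/K\le v_j-c_{aj}.$$
Hence
$$v_j-c_{aj}\le v_i-c_{ai}-1\quad\Longrightarrow\quad a\text{ does not use }j. \tag{6}$$

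Call $j$ *near* for $a$ if $v_j-t_{aj}>\max_i(v_i-t_{ai})-N-1$. By (6), only near stations are used. Call $a$ *active* if it has at least two near stations, at least one of them hidden.

**Lemma 6.** *At most $3k^2$ EVs are active for any message.*

*Proof.* Let $H$ consist of the $k$ stations with largest $v_j$, or of all stations if $N\le k$. If $N>k$, set aside the EVs that are hidden on all of $H$. There are fewer than $k$ of them.

Each remaining EV then has a public station in $H$. So none of its hidden stations outside $H$ is near, and if some public station is near, then a public station in $H$ is near. In either case, each remaining active EV has a hidden near station $j\in H$ and another near station $i\in H$. They satisfy
$$|t_{aj}-t_{ai}-(v_j-v_i)|<N+1 .$$
The difference $t_{aj}-t_{ai}$ equals $Waj$ or $Wa(j-i)$. Since $W>2N+2$, each form fits at most one EV for a given pair $(j,i)$. The total is at most $k+2k^2$. ∎

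*Proof of Theorem 3.* **Part 1.** An adversary marks each hidden entry as open or fixed. Initially all are open. If $r_a$ entries of EV $a$ have been fixed, each of its open entries may take any value in $\{t_{aj}+r_a,\dots,t_{aj}+N\}$. While an entry is open we have $r_a\le N-1$, so it has at least two possible values.

On each message, the adversary considers every active EV that has an open entry. It finds a station maximizing $v_j-c_{aj}$ when the open entries take their least values.

- If that entry is open, it fixes it at its least value.
- Otherwise it fixes any one open entry at its greatest value.

In both cases $r_a$ increases by one. By (6), the EV now uses no open entry, whatever values the open entries eventually take.

An inactive EV either has a single near station or has only public near stations. Thus, for all fleets consistent with the adversary's choices, problem (1) reduces to the same problem up to an additive constant. The adversary returns their common answer.

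By Lemma 6, a round fixes at most $3k^2$ entries. After fewer than $AN/(6k^2)$ rounds, some entry $(a,j)$ is still open. Two consistent fleets that differ only there have different values of $\sum_b(d_{bj}-d_{bi})$ for $i\ne j$. With ample batteries every record contains all stations, so their multisets of records differ.

For demand queries, take $K=1$ and $e=0$, let $v$ be the queried price, and break ties by a fixed rule. The same argument gives the bound stated in Remark 3.

**Part 2.** In the null fleet, all distances are zero. For each set $H$ of $N/2$ stations, form another fleet by giving one EV distance 1 to the stations of $H$. Its travel cost is
$$G_H(n)=\big(n(H)-A+1\big)^+ .$$
Every record of the null fleet contains all stations with zero differences. The modified EV cannot have that record, so the procedure must distinguish the null fleet from each of these fleets.

Let $n$ be the null fleet's answer to a message. If $n(H)\le A-1$, then $G_H(n)=0$. Since $G_H\ge0$, the same $n$ is also the answer for $H$.

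At most one set $H$ has $n(H)>A-1$. Two such sets would give $n(H\cap H')>A-2$, whereas $H\cap H'$ holds at most $A-4$ batteries. Each round on the null fleet therefore excludes at most one $H$, and $\binom N{N/2}$ rounds are needed. ∎
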